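Claude

*Autonomous unpublished manuscript*

Research Article

# A Folding Criterion for Convergence of Composite Iterative Methods for a Countable Family of Nonexpansive Mappings

We study explicit one-step methods built from a countable family of nonexpansive mappings by compositions, convex combinations, and finitely many viscosity steps. Suppose that the viscosity weights tend to zero with divergent sum, and that the control sequences have comparable orders of magnitude and vary slowly. We prove that such a method converges strongly to the intended common fixed point, for every family that has one, if and only if a graph obtained by folding the method is balanced. A second criterion determines when slow variation is unnecessary. Both criteria are the same for Hilbert spaces as for uniformly convex Banach spaces with uniformly Gâteaux differentiable norm. When the averaging weights are unrestricted, convergence is undecidable, already for two mappings.

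## 1. Introduction and Main Results

Let $C$ be a nonempty closed convex subset of a real Banach space $E$. Throughout, $E$ is uniformly convex, its norm is uniformly Gâteaux differentiable, and $J$ is its duality mapping. Hilbert spaces and the spaces $L^p$, $1<p<\infty$, are examples. Let $\{S_i\}$ be a finite or countable family of nonexpansive (that is, 1-Lipschitzian) self-mappings of $C$ with $\Omega=\bigcap_i\operatorname{Fix}(S_i)\ne\emptyset$. We write $Q$ for the sunny nonexpansive retraction of $C$ onto $\Omega$. In a Hilbert space it is the metric projection.

A point of $\Omega$ is selected by a mapping $G:C\times C\to C$ satisfying

$$\|G(x,y)-G(\bar x,\bar y)\|\le\rho\max\{\|x-\bar x\|,\|y-\bar y\|\}\tag{1.1}$$

for some $\rho<1$. The selected point is the unique solution of $q=QG(q,q)$. A constant $G$ corresponds to Halpern's method. For another example, let $C=E$ be a Hilbert space, $f$ a contraction with constant $\alpha$, and $F$ a $k$-Lipschitzian and $\eta$-strongly monotone operator. If $0<\mu<2\eta/k^2$ and $0<\gamma\alpha<\mu(\eta-\mu k^2/2)$, then

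$$G(x,y)=\gamma f(x)+(I-\mu F)y\tag{1.2}$$

satisfies (1.1), and $q$ solves $\langle(\mu F-\gamma f)q,q-z\rangle\le0$, $z\in\Omega$.

Aoyama et al. [1] extended Halpern's method to sequences of mappings, Jung [2] added a second evaluation to each step, and Tian [3] used the operators in (1.2). Wang [4] joined these ideas in the method

$$y_n=\alpha_n\gamma f(x_n)+(I-\alpha_n\mu F)T_nx_n,\qquad x_{n+1}=(1-\beta_n)y_n+\beta_nT_ny_n.\tag{1.3}$$

**Theorem 1.1** (see [4, Theorem 1.2]). *Let $f,F,\gamma,\mu$ be as above. Let $T_n$ be nonexpansive mappings of a Hilbert space with $\sum_n\sup_{z\in B}\|T_{n+1}z-T_nz\|<\infty$ for bounded $B$, whose limit $T$ satisfies $\operatorname{Fix}(T)=\bigcap_n\operatorname{Fix}(T_n)\neq\emptyset$. Let $\alpha_n,\beta_n\in(0,1)$ satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\limsup\beta_n<1$, $\sum|\beta_{n+1}-\beta_n|<\infty$, and $|\alpha_{n+1}-\alpha_n|\le o(\alpha_{n+1})+\sigma_n$ with $\sigma_n\ge0$ summable. Then (1.3) converges strongly to the solution of the variational inequality on $\operatorname{Fix}(T)$.*

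To apply such a theorem to an arbitrary family $\{S_i\}$, one must first build suitable $T_n$. The usual choices are the sums $T_n=\sum_{k\le n}\beta_n^kS_k$ of [1] and the $W$-mappings $T_n=U_{n,1}$ of [5], where

$$U_{n,n+1}=I,\qquad U_{n,k}=\xi_kS_kU_{n,k+1}+(1-\xi_k)I.\tag{1.4}$$

Many other constructions have been studied, each with its own sufficient conditions. See [6] for cyclic methods, [7] for recent work on (1.4), and [8] for a framework covering several methods. It is also known that the variation condition on $\alpha_n$ can be omitted for some methods [9] but not for others [10].

The goal of this paper is to determine which constructions converge, for which orders of magnitude of the coefficients, and when the variation conditions are needed. We know of no earlier necessary and sufficient condition that applies to arbitrary constructions.

A *scheme* is a finite or countable directed graph without directed cycles, with node set $V$. It has an *input* $\iota$, which is the only node without outgoing arcs, and an *output* $o$. Each node $v\ne\iota$ is an *evaluation node* with a label $i$, an *anchor node*, or an *averaging node*. A node $v$ of the first two kinds has exactly one outgoing arc, whose end is denoted by $v'$. Arcs leaving averaging nodes are *averaging arcs*. The set $\mathcal A$ of anchor nodes is finite and nonempty.

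The *controls* are numbers $\alpha_n(v)\in(0,1)$, $v\in\mathcal A$, and numbers $\beta_n(v,w)\ge0$ on the arcs, with $\sum_w\beta_n(v,w)=1$ for $v\ne\iota$. For each $n$, only finitely many nodes may be reachable from any given node along arcs with $\beta_n>0$. Starting from $x_1\in C$, the method sets $y_n(\iota)=x_n$ and $x_{n+1}=y_n(o)$, where

$$y_n(v)=\begin{cases}S_iy_n(v')&\text{at an evaluation node with label }i,\\ \alpha_n(v)G(x_n,y_n(v'))+(1-\alpha_n(v))y_n(v')&\text{at an anchor node},\\ \sum_w\beta_n(v,w)y_n(w)&\text{at an averaging node}.\end{cases}\tag{1.5}$$

This includes (1.3) with either choice of $T_n$. For (1.4), take the infinitely nested graph and replace $\xi_k$ by $0$ at step $n$ when $k>n$.

We call the method *convergent* if $x_n\to q$ strongly for all $E$, $C$, $\{S_i\}$, $G$, and $x_1$ as above. We call it *Hilbert convergent* if this holds whenever $C=E$ is a Hilbert space and $G$ is constant.

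Regard $\beta_n$ as the transition probabilities of a walk from $o$ to $\iota$, and let $\pi_n(v)$ be the probability that the walk visits $v$. Define the *flow* $\phi_n$ and the anchor weights by

$$\phi_n(v,w)=\pi_n(v)\beta_n(v,w),\qquad a_n(v)=\pi_n(v)\alpha_n(v),\qquad a_n=\sum_{v\in\mathcal A}a_n(v).$$

We use the following conditions.

- (C1) $\alpha_n(v)\to0$ for $v\in\mathcal A$, $a_n>0$, and $\sum a_n=\infty$.
- (C2) The averaging arcs split into *strong* and *weak* arcs so that $\phi_{n+t}(e)/a_n\to\infty$ for every strong arc $e$ and every $t\in\mathbb Z$, while $\sum_{e\text{ weak}}\phi_n(e)=O(a_n)$.
- (C3) $\Delta_n\le o(a_n)+\sigma_n$ with $\sigma_n\ge0$ summable, where

$$\Delta_n=\sum_{(v,w)}\pi_n(v)|\beta_{n+1}(v,w)-\beta_n(v,w)|+\sum_{v\in\mathcal A}\pi_n(v)|\alpha_{n+1}(v)-\alpha_n(v)|.$$

To *fold* the scheme, take the smallest equivalence relation $\sim$ on $V$ with the following properties.

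- (F1) The two ends of a strong arc are equivalent, and $v\sim v'$ for $v\in\mathcal A$.
- (F2) If $v,w$ are evaluation nodes with the same label and $v'\sim w'$, then $v\sim w$.
- (F3) $o\sim\iota$.

By (F2), the formula $s_i[v']=[v]$, where $v$ has label $i$, defines a partial map $s_i$ on the classes.

**Theorem 1.2.** *Assume (C1)–(C3), and assume that $\nu(v)=\lim a_n(v)/a_n$ exists for each $v\in\mathcal A$. Give each class $c$ the mass $\nu(c)=\sum_{v\in c\cap\mathcal A}\nu(v)$. Then the following are equivalent.*

*(a) The folded scheme is balanced: every $s_i$ restricts to a mass-preserving permutation of the classes of positive mass.*

*(b) The method (1.5) is convergent.*

*(c) The method (1.5) is Hilbert convergent.*

*If $V$ is finite and (a) fails, there is a counterexample in a Euclidean space of dimension at most $|V|$.*

With one anchor node, (a) says that every $s_i$ fixes its class. For a finite scheme satisfying (C1), condition (C2) holds and $\nu$ exists if each control sequence is identically zero or asymptotic to some $cn^{-r}(\log n)^s$ with $c>0$. Condition (C3) then holds if the controls are eventually monotone. So the theorem settles every finite scheme with such controls.

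For the second criterion, consider the disjoint union $V\times\mathbb Z$ of copies of the scheme. Fold it by (F1) and (F2), with $(o,t)\sim(\iota,t+1)$ in place of (F3). We call the result the *folded chain*.

**Theorem 1.3.** *For a scheme with controls satisfying (C1) and (C2), the following are equivalent.*

*(a) In the folded chain, every $s_i$ is defined at $[\iota,0]$ and fixes it.*

*(b) The method is convergent for all controls satisfying (C1) and (C2) with the same strong arcs.*

*(c) The method is Hilbert convergent whenever the given $\alpha_n(v)$ are multiplied by factors in $(0,1]$ that are periodic in $n$.*

**Proposition 1.4.** *For a finite scheme and a finite family, with the strong arcs and rational numbers $\nu(v)$ given, condition (a) of either theorem can be tested in polynomial time.*

Here are some examples. In each, the controls satisfy (C1) and are monotone and of the power-logarithmic type above.

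(1) Take (1.3) with $T_n=T$. If the arc with coefficient $1-\beta_n$ is strong, then $T$ fixes the class of the anchor. Otherwise $T$ interchanges two classes. Hence the method is convergent exactly when $(1-\beta_n)/\alpha_n\to\infty$. The conditions of Theorem 1.3 hold exactly when also $\beta_n/\alpha_n\to\infty$.

(2) Take (1.4) with a fixed depth $m$ and variable coefficients $\xi_{n,k}$, followed by an anchor. The method is convergent exactly when

$$\frac{\xi_{n,1}\cdots\xi_{n,m}}{\alpha_n}\to\infty,\qquad\frac{\xi_{n,1}\cdots\xi_{n,k-1}(1-\xi_{n,k})}{\alpha_n}\to\infty\quad(2\le k\le m).$$

Theorem 1.3 requires the second condition for $k=1$ as well.

(3) Two Halpern steps for one mapping, regarded as one scheme with two anchors, fold to a cycle of length two. It is balanced exactly when the ratio of the two anchor coefficients tends to $1$.

(4) Followed by an anchor, $S_1\circ\frac12(I+S_2)$ gives a convergent method and $\frac12(S_1+S_1S_2)$ does not. The two agree on linear mappings, so linear examples cannot detect the criterion.

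We give no criterion for individual controls that violate (C2). The last theorem shows that no effective criterion exists for convergence under unrestricted weights. Let $W_1,\dots,W_m$ be expressions built from $I,S_1,S_2$ by compositions and finite arithmetic means, and consider

$$y_n=\sum_{r=1}^m\beta_n^rW_rx_n,\qquad x_{n+1}=\alpha_nG(x_n,y_n)+(1-\alpha_n)y_n,\tag{1.6}$$

where $\beta_n^r\ge0$ and $\sum_r\beta_n^r=1$.

**Theorem 1.5.** *No algorithm, given $W_1,\dots,W_m$, always halts and distinguishes between the following two cases.*

*(i) The method (1.6) is convergent for all controls satisfying (C1).*

*(ii) The method (1.6) is convergent for all controls satisfying (C1) and (C3). However, for some periodic weights $\beta_n^r\in\{0,1\}$, it fails in a Euclidean space for every $\{\alpha_n\}$ satisfying (C1).*

In particular, it is undecidable whether the variation condition on the weights can be deleted from a true convergence theorem, even for $\alpha_n=1/(n+1)$.

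Several tools are borrowed. Rule (F2) is congruence closure [11], a one-sided form of Stallings' folding [12]. Lemma 2.5 is a multistep version of an argument of Maingé [13], and Lemma 2.6 adapts an argument of Shioji and Takahashi [14]. Computation by equations between unspecified maps goes back to the theory of program schemas [15], and the coding of many maps by two is a classical device of Sierpiński.

## 2. Proof of the Main Results

The following four facts are known.

**Lemma 2.1** (see [16]). *For each $R>0$ there is a continuous strictly increasing function $g$ with $g(0)=0$ such that*

$$\|y\|^2\ge\|x\|^2+2\langle y-x,Jx\rangle+g(\|y-x\|)\qquad(\|x\|,\|y\|\le R).$$

**Lemma 2.2** (see [14, 17, 18]). *Let $T=\sum_i\lambda_iS_i$, where $\lambda_i>0$ and $\sum\lambda_i=1$. Then $\operatorname{Fix}(T)=\Omega$. For $u\in C$, the solution of $p_t=tu+(1-t)Tp_t$ converges strongly to $Qu$ as $t\downarrow0$. Moreover, $J$ is uniformly norm-to-weak-star continuous on bounded sets.*

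**Lemma 2.3** (see [1, Lemma 2.3]). *Let $r_n\ge0$ satisfy $r_{n+1}\le(1-\delta_n)r_n+o(\delta_n)+\sigma_n$, where $\delta_n\in[0,1]$, $\sum\delta_n=\infty$, and $\sigma_n\ge0$ is summable. Then $r_n\to0$.*

A Turing machine is *mortal* if it halts from every state on every tape, including tapes with infinitely many nonblank cells.

**Lemma 2.4** (see [19, 20]). *From any Turing machine $M$ one can effectively construct a machine that is mortal if and only if $M$ halts on the blank tape. Also, there are disjoint recursively enumerable sets $K_1,K_2\subset\mathbb N$ such that no recursive set contains $K_1$ and is disjoint from $K_2$.*

We need two further lemmas.

**Lemma 2.5.** *Let $r_n,D_n\ge0$ and $b>0$. Let $\{\theta_n\}$ be bounded, and let $a_n>0$, $a_n\to0$, $\sum a_n=\infty$. Suppose that*

$$r_{n+1}\le r_n-D_n+a_n(\theta_n-br_n).\tag{2.1}$$

*Call a sequence $n_k\to\infty$ quiet if $D_{n_k+t}=O(a_{n_k})$ for each fixed $t\in\mathbb Z$. If $\limsup_k\theta_{n_k}\le0$ for every quiet sequence, then $r_n\to0$.*

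*Proof.* Choose $M>\sup|\theta_n|$ and fix $\varepsilon>0$. There is an $L$ such that every $n>L$ with $\theta_n>\varepsilon$ admits $|t|\le L$ with $D_{n+t}>3M2^{|t|}a_n$. Otherwise, counterexamples $n_k$ for $L=k$ would form a quiet sequence with $\theta_{n_k}>\varepsilon$. Hence

$$a_n\theta_n\le\varepsilon a_n+\tfrac13\sum_{|t|\le L}2^{-|t|}D_{n+t}\qquad(n>L).$$

Sum (2.1) over $l\le n<m$. Use the last bound for $l+L\le n<m-L$, and use $\theta_n\le M$ for the at most $2L$ other indices. Since $\sum_t2^{-|t|}=3$, the terms $D_n$ are absorbed, and

$$r_m\le r_l+\sum_{n=l}^{m-1}a_n(\varepsilon-br_n)+2LM\sup_{n\ge l}a_n.$$

As $\sum a_n=\infty$, infinitely many $l$ satisfy $r_l\le2\varepsilon/b$. Taking the last such $l\le m$ gives $r_m\le2\varepsilon/b+(\varepsilon+2LM)\sup_{n\ge l}a_n$. Thus $\limsup r_m\le2\varepsilon/b$. □

Let $\widehat C$ be the set of bounded sequences in $C$, two sequences being identified if their difference tends to zero. Each $S_i$ acts on $\widehat C$ termwise. We write $\hat z$ for the class of $\{z_k\}$, and $\delta_z$ for the unit mass at a point $z$.

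**Lemma 2.6.** *Let $\hat z^v\in\widehat C$, $v\in\mathcal A$, and suppose that the probability measure $\sum_v\nu(v)\delta_{\hat z^v}$ is invariant under every $S_i$. Then, for $u\in C$,*

$$\limsup_k\sum_v\nu(v)\langle u-Qu,J(z_k^v-Qu)\rangle\le0.$$

*Proof.* Put $h_k(p)=\sum_v\nu(v)\|z_k^v-p\|^2$. For fixed $p\in C$ and $i$, invariance gives

$$h_k(S_ip)=\sum_v\nu(v)\|S_iz_k^v-S_ip\|^2+o(1)\le h_k(p)+o(1).$$

Let $T$ and $p_t$ be as in Lemma 2.2. Convexity and dominated convergence give $h_k(Tp)\le h_k(p)+o(1)$. On the other hand,

$$h_k(Tp)\ge h_k(p)+2\sum_v\nu(v)\langle p-Tp,J(z_k^v-p)\rangle.$$

Since $p_t-Tp_t=\frac t{1-t}(u-p_t)$, the assertion holds with $p_t$ in place of $Qu$. Let $t\downarrow0$ and use Lemma 2.2. □

*Proof of Theorem 1.2.* Clearly (b) implies (c). The other implications take seven steps.

*Step 1. The computed points are bounded.* Put $u=G(q,q)$, so that $q=Qu$. Choose $R>\|x_1-q\|$ with $(1-\rho)R\ge\|u-q\|$. The set $\{z\in C:\|z-q\|\le R\}$ is preserved by the $S_i$, by $G$, and by convex combinations. It therefore contains every $y_n(v)$.

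An anchor node $w$ moves its argument by at most $2R\alpha_n(w)$, and a path meets it at most once. Consequently,

$$\sup_v\|y_n(v)-p\|\le\|x_n-p\|+o(1)\qquad(p\in\Omega).\tag{2.2}$$

We also record that, for every real function $h$ on $V$,

$$h(o)-h(\iota)=\sum_{v\ne\iota}\pi_n(v)\Big(h(v)-\sum_w\beta_n(v,w)h(w)\Big).\tag{2.3}$$

This is the expectation of a telescoping sum along the walk.

*Step 2. Conditions (C1) and (C3) imply $\|x_{n+1}-x_n\|\to0$.* Write $x_{n+1}=\Psi_nx_n$. Stop the walk at each anchor $w$ with probability $\alpha_n(w)$, independently, and let $\chi(v)$ be the probability that the walk started at $v$ is stopped. By (1.1) and induction along the graph, the value at $v$ is a Lipschitzian function of the input with constant $1-(1-\rho)\chi(v)$. Moreover, $\chi(o)\ge\max_wa_n(w)\ge a_n/|\mathcal A|$.

Next, run steps $n$ and $n+1$ on the same input $x_{n+1}$, and let $h(v)$ be the distance between the two values at $v$. The bracket in (2.3) is at most $0$ at an evaluation node. It is at most $2R|\alpha_{n+1}(v)-\alpha_n(v)|$ at an anchor, and at most $R\sum_w|\beta_{n+1}(v,w)-\beta_n(v,w)|$ at an averaging node. Hence $\|\Psi_{n+1}x_{n+1}-\Psi_nx_{n+1}\|\le2R\Delta_n$, and

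$$\|x_{n+2}-x_{n+1}\|\le\Big(1-\frac{(1-\rho)a_n}{|\mathcal A|}\Big)\|x_{n+1}-x_n\|+2R\Delta_n.$$

The claim follows from Lemma 2.3.

*Step 3. We derive (2.1).* Take $h(v)=\|y_n(v)-q\|^2$ in (2.3). The bracket is nonpositive at evaluation nodes. At the other nodes, apply Lemma 2.1 to each outgoing arc $(v,w)$, with $x=y_n(v)-q$ and $y=y_n(w)-q$. At an averaging node the linear terms cancel. We obtain (2.1) with $r_n=\|x_n-q\|^2$, $b=2(1-\rho)$, and

$$D_n=\sum_{(v,w)\text{ averaging}}\phi_n(v,w)\,g(\|y_n(v)-y_n(w)\|),\tag{2.4}$$

$$\theta_n=br_n+2\sum_{v\in\mathcal A}\frac{a_n(v)}{a_n}\big\langle G(x_n,y_n(v'))-y_n(v'),J(y_n(v)-q)\big\rangle.$$

The sequence $\{\theta_n\}$ is bounded by Step 1.

*Step 4. We give a sufficient condition for $x_n\to q$, assuming only (C1).* Given $n_k\to\infty$, let $\hat y(v,t)\in\widehat C$ be the class of $\{y_{n_k+t}(v)\}_k$, and put $\hat x_t=\hat y(\iota,t)$. We claim that $x_n\to q$ if every quiet sequence has a subsequence with the following property.

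(P) The ratios $a_{n_k}(v)/a_{n_k}$ have limits $\nu(v)$, and $\sum_v\nu(v)\delta_{\hat y(v,0)}$ is invariant under every $S_i$. Whenever $\nu(v)>0$, some possibly empty word in the $S_i$ maps $\hat y(v,0)$ to $\hat x_0$.

Indeed, let $n$ run through such a subsequence and let $\nu(v)>0$. Then $\|x_n-q\|\le\|y_n(v)-q\|+o(1)$, and (2.2) gives the reverse inequality. Since $y_n(v)-y_n(v')\to0$, (1.1) yields

$$\big\langle G(x_n,y_n(v'))-y_n(v'),J(y_n(v)-q)\big\rangle\le\langle u-q,J(y_n(v)-q)\rangle-(1-\rho)r_n+o(1).$$

Lemma 2.6 gives $\limsup\theta_n\le0$ along the subsequence. Subsequences of quiet sequences are quiet, so this holds along every quiet sequence. Lemma 2.5 proves the claim.

*Step 5. Condition (a) implies (b).* Call an anchor *essential* if it lies on a path from $o$ to $\iota$ containing no weak arc. If $v$ is not essential, then (C2) gives $\pi_n(v)=O(a_n)$, and hence

$$a_n(v)=o(a_n).\tag{2.5}$$

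Let $\{n_k\}$ be quiet. By (C2) and (2.4), $\hat y(v,t)=\hat y(w,t)$ for every strong arc $(v,w)$. The same holds for the arc leaving an anchor, by (C1). At an evaluation node, $\hat y(v,t)=S_i\hat y(v',t)$. Thus equality of the points $\hat y(v,t)$ is an equivalence relation obeying (F1) and (F2).

By Step 2, $\hat y(o,0)=\hat y(\iota,0)$. Therefore $\hat y(v,0)$ depends only on $[v]$, and the resulting map from classes to $\widehat C$ carries $s_i$ to $S_i$. By (a), the image of $\nu$ is invariant. If $\nu(v)>0$, then $v$ is essential by (2.5). A path from $o$ to $v$ without weak arcs supplies a word mapping $\hat y(v,0)$ to $\hat y(o,0)=\hat x_0$. So (P) holds.

*Step 6. We construct a test family.* Let $X$ be a finite or countable set with partial maps $s_i$. On $\ell^2(X)$ define

$$(S_ix)(d)=\Big(\sum_{c:\,s_ic=d}x(c)^2\Big)^{1/2}.\tag{2.6}$$

The triangle inequality on each fibre shows that $S_i$ is nonexpansive. It is also positively homogeneous, so $\Omega$ is a closed convex cone. Whenever $s_ic$ is defined,

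$$(S_ix)(s_ic)\ge x(c).\tag{2.7}$$

Suppose that $\nu\ge0$ has finite support $Y$ and $S_i\nu=\nu$. Comparing supports shows that $s_i$ maps a subset of $Y$ onto $Y$. Hence $s_i$ permutes $Y$, and (2.6) shows that it preserves $\nu$. If, on the other hand, $\nu\notin\Omega$, then projection onto the cone $\Omega$ shows that $u=\nu-Q\nu$ satisfies

$$Qu=0,\qquad\langle u,\nu\rangle=\|u\|^2>0.\tag{2.8}$$

*Step 7. Condition (c) implies (a).* Call maps $c_n:V\to X$ a *marking* if:

- $c_n(o)=c_{n+1}(\iota)$;
- $c_n(v)=s_ic_n(v')$ at evaluation nodes with label $i$, and $c_n(v)=c_n(v')$ at anchors;
- the averaging arcs whose ends have different marks have total flow $O(a_n)$.

Use the family (2.6) and $G\equiv u$, where $Qu=0$, so that $q=0$. We claim that, under (C1), $x_n$ does not converge to $q$ if some marking satisfies

$$\limsup_{N\to\infty}\frac{\sum_{n\le N}\sum_{v\in\mathcal A}a_n(v)\,u(c_n(v))}{\sum_{n\le N}a_n}>0.\tag{2.9}$$

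Suppose that $x_n\to0$. Then $\varepsilon_n=\sup_v\|y_n(v)\|\to0$ by (2.2). Apply (2.3) with $h(v)$ equal to the coordinate of $y_n(v)$ at $c_n(v)$. The bracket is nonnegative at evaluation nodes, by (2.7). At an anchor it is at least $\alpha_n(v)(u(c_n(v))-\varepsilon_n)$. At an averaging node it is at least $-2\varepsilon_n\sum\beta_n(v,w)$, summed over the $w$ with $c_n(w)\ne c_n(v)$. Therefore

$$x_{n+1}(c_{n+1}(\iota))-x_n(c_n(\iota))\ge\sum_va_n(v)u(c_n(v))-o(a_n).$$

The left side has bounded partial sums, which contradicts (2.9) and proves the claim.

Now suppose that (a) fails, and let $X=V/{\sim}$. By Step 6, $\nu\notin\Omega$. Take $u$ as in (2.8). By (C2), $c_n(v)=[v]$ is a marking, and the quotient in (2.9) tends to $\langle u,\nu\rangle>0$. Thus (c) fails in $\ell^2(X)$, and $|X|\le|V|$. □

*Remark 2.7.* In proving that (a) implies (b), the bound on weak arcs served only to show that anchors of positive mass are essential. We may also replace $S_i$ at step $n$ by nonexpansive mappings $S_{i,n}\to S_i$ that fix $\Omega$ pointwise and satisfy $\sum_n\sup_i\sup_{z\in B}\|S_{i,n+1}z-S_{i,n}z\|<\infty$ for bounded $B$. This adds a summable term in Step 2 and leaves the relations in $\widehat C$ unchanged. Theorem 1.1 follows by using only the arc with coefficient $1-\beta_n$.

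*Proof of Theorem 1.3.* Assume (a) and let $\{n_k\}$ be quiet. Since $\hat y(o,t)=\hat y(\iota,t+1)$, the argument of Step 5 shows, without (C3), that $\hat y(v,t)$ depends only on its class in the folded chain. Hence every $S_i$ fixes $\hat x_0$. For an essential anchor $v$, the point $\hat y(v,0)$ is the image of $\hat x_0$ under a word, so it equals $\hat x_0$. By (2.5), property (P) holds along any subsequence on which the ratios $a_{n_k}(v)/a_{n_k}$ converge. This proves (b).

Positive periodic factors leave the flows unchanged and change $a_n$ by a factor bounded above and away from zero. So (b) implies (c).

Suppose that (a) fails at $c=[\iota,0]$ for the label $i$. The shift $\sigma(v,t)=(v,t+1)$ induces an automorphism of the folded chain. We choose $p\ge1$ so that $s_ic$, if defined, is not in the $\sigma^p$-orbit of $c$. If $c$ is periodic under $\sigma$, its period will do. Otherwise at most one integer $t$ satisfies $s_ic=\sigma^tc$, this integer is nonzero, and every large $p$ will do.

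Let $X$ be the set of $\sigma^p$-orbits of classes. The $s_i$ descend to $X$, and the image $c_n(v)$ of $(v,n)$ defines a marking. By shift invariance, no $c_n(\iota)$ is fixed by all the $s_i$.

There are an anchor $v$ and a residue $j$ modulo $p$ for which

$$\zeta=\limsup_N\frac{\sum_{n\le N,\ n\equiv j}a_n(v)}{\sum_{n\le N}a_n}>0.$$

By (2.5), $v$ is essential, so a word maps $d=c_j(v)$ to $c_{j+1}(\iota)$. Hence $d$ is not fixed by all the $s_i$, and $\delta_d\notin\Omega$ for the family (2.6). Put $u=\delta_d-Q\delta_d$. Then $Qu=0$ and $0<u(d)=\|u\|^2\le1$.

Keep $\alpha_n(v)$ for $n\equiv j$, and multiply all other anchor coefficients by $\zeta\|u\|/2$. Every coordinate of $u$ is at least $-\|u\|$, and the denominator in (2.9) does not increase. So the upper limit in (2.9) for the new controls is at least $\zeta\|u\|^2/2$, and (c) fails. □

*Proof of Proposition 1.4.* Folding $V$ takes at most $|V|$ mergers, after which balance is checked directly.

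A shift-invariant equivalence relation on $V\times\mathbb Z$ is described by a partition of $V$ into blocks, a period $p\ge0$ for each block, and integer offsets $d(v)$. Here $(v,s)\sim(w,t)$ means that $v,w$ lie in one block and $s-d(v)\equiv t-d(w)\pmod p$. Adjoining a new pair with all its shifts either merges two blocks or replaces a period by a proper divisor, where every positive integer divides $0$.

For evaluation nodes $v,w$ with the same label, the set of $t$ with $(v',0)\sim(w',t)$ is empty or has the form $t_0+p\mathbb Z$. It suffices to enforce (F2) for $t=t_0$ and $t=t_0+p$. The stored numbers can grow only when blocks merge or a zero period becomes positive. This happens at most $2|V|$ times, with growth by a bounded factor each time. Thus all numbers have $O(|V|)$ digits, and there are $O(|V|^2)$ updates. □

For the last theorem we use *automata with four stacks*. Such an automaton is a finite directed graph in which each edge either does nothing, or pushes or pops a specified symbol on one stack. Along a path, pushes and pops on each stack are matched like brackets, without regard to symbols. The path is *consistent* if all matched pairs carry the same symbol. Unmatched pops are unrestricted. A *closed run* is a nonempty closed consistent path with no unmatched pop.

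**Lemma 2.8.** *For each $j\in\mathbb N$ one can effectively construct an automaton without loop edges that has no infinite consistent path if $j\in K_1$, and has a closed run if $j\in K_2$.*

*Proof.* By Lemma 2.4, we can construct a machine $M$ that is mortal exactly when $j\in K_1$. We can also construct a machine $M'$ that halts on the blank tape exactly when $j\in K_2$. Simulate each machine with two stacks, holding the tape on the two sides of the head.

From its initial vertex, the automaton pushes a marker on each stack, chooses any state and scanned symbol for $M$, and starts $M'$. It then alternates steps of the two machines. A popped marker is pushed back at once. It is read as a blank by $M'$ and as an arbitrary symbol by $M$. If $M$ halts, no edge continues the path. If $M'$ halts, the automaton returns to its initial vertex. We arrange that no edge is a loop by inserting idle edges.

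If $j\in K_2$, then $M$ is not mortal. Following one of its infinite computations until $M'$ halts gives a closed run.

Let $j\in K_1$. A consistent path cannot visit the initial vertex twice, since it would contain a halting computation of $M'$ from the blank tape. A tail of an infinite consistent path would therefore simulate infinitely many consecutive steps of $M$. The symbols read at the first visits to cells would define a tape on which $M$ never halts. This contradicts mortality. □

*Proof of Theorem 1.5.* We turn the automaton of Lemma 2.8 into an instance satisfying (i) if $j\in K_1$ and (ii) if $j\in K_2$. By Lemma 2.4, this suffices. There are four steps.

*Step 1. We construct the expressions.* Number the edges of the automaton by $1,\dots,\kappa$. We use auxiliary letters $\mathsf N,\mathsf B,\mathsf K$, letters $\mathsf U_h,\mathsf P_h$ for each stack $h$, and finitely many letters $\mathsf Z$ introduced below. If there are $\Lambda$ letters in all, they stand for the words

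$$S_2S_1^{d(\kappa+1)},\qquad d=1,\dots,\Lambda.\tag{2.10}$$

Let $\ell\ge(\Lambda+1)(\kappa+1)$ be a prime. The number $\Lambda$ will not depend on $\ell$.

In any set on which $S_1,S_2$ act, say that $y$ *has color* $e\in\{1,\dots,\kappa\}$ if $\mathsf Ky=S_1^ey$. A *rule* is a finite list of equations in a variable $x$. It is obtained by choosing an edge $e$ and then making each choice left open in the following requirements.

- (R1) $S_2x=x$, $S_1^\ell x=x$, and $\mathsf{BN}x=x$. The point $x$ has color $e$, and $\mathsf Bx$ has the color of an edge ending where $e$ begins.
- (R2) If $e$ leaves stack $h$ unchanged, then $\mathsf U_hx=\mathsf Bx$. If $e$ pops a symbol from stack $h$, then $\mathsf U_hx=\mathsf{BP}_h\mathsf Bx$, and $\mathsf P_h\mathsf Bx$ has the color of an edge pushing that symbol onto stack $h$.
- (R3) For each $h$, one of the equations $\mathsf P_hx=x$, $\mathsf P_hx=\mathsf U_hx$, $\mathsf P_hx=\mathsf U_h\mathsf P_h\mathsf U_hx$ holds. If $e$ pushes onto stack $h$, it must be the first. If it is the third, then $\mathsf P_h\mathsf U_hx$ has the color of an edge that does not push onto stack $h$.

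There are finitely many rules. For a rule $r$ with equations $w_lx=w_l'x$, $1\le l\le L$, introduce letters $\mathsf Z_{r,l,k}$ with $1\le k\le8$. The expressions $W_1,\dots,W_m$ are all those of the form

$$\frac1{L+1}\Big(\mathsf N+\sum_{l=1}^L\mathsf Z_{r,l,k_l}\circ\frac{w_l+w_l'}2\Big),\qquad k_1,\dots,k_L\in\{1,\dots,8\}.\tag{2.11}$$

*Step 2. The rules enforce consistency.* Let $z_1,\dots,z_T$ be points that each satisfy a rule, with $z_{t+1}=\mathsf Nz_t$. Suppose that none is a common fixed point of $S_1,S_2$. We show that their colors form a consistent path.

If $z_t$ had two colors $e\ne e'$, the length of its cycle under $S_1$ would divide both $\ell$ and $e-e'$. Then (R1) would make it a common fixed point. Thus $z_t$ has a unique color $e_t$. Since $\mathsf Bz_{t+1}=z_t$, these colors form a path.

Fix a stack and omit the index $h$. For a push at time $b_0$, let $b_0<b_1<\cdots$ be the times $t$ at which that entry is on top just after $e_t$. Only $b_0$ is a push onto this stack among these times. We prove by induction on time that

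$$\mathsf Uz_{b_l}=z_{b_{l-1}}\quad(l\ge1),\qquad\mathsf Pz_{b_l}\in\{z_{b_0},\dots,z_{b_l}\}\quad(l\ge0).\tag{2.12}$$

Assume (2.12) for all times before $t$. Suppose first that $e_t$ is a pop matched with the push $e_s$. Then $t-1$ belongs to the list starting at $s$. By (2.12) and the color requirement in (R2), $\mathsf Pz_{t-1}=z_s$, and the two symbols agree.

Now let $t=b_l$ with $l\ge1$. Either $e_t$ leaves the stack unchanged and $b_{l-1}=t-1$, or $e_t$ is a pop matched with the push at $b_{l-1}+1$. In both cases (R2) gives the first part of (2.12).

The second part is immediate for the first two alternatives in (R3). For the third, $\mathsf{PU}z_t=z_{b_d}$ for some $d<l$, and the color requirement gives $d\ge1$. Hence $\mathsf Pz_t=z_{b_{d-1}}$. This completes the induction and proves consistency.

*Step 3. We prove the convergence assertions.* Assume (C1), and let $\{n_k\}$ be quiet. Pass to a diagonal subsequence such that, for each $t\le0$, some fixed expression has weight at least $1/m$ at step $n_k+t$ for all large $k$. The flows in that expression are bounded below, and $D_{n_k+t}\to0$. By (2.4) and (2.11), $\hat x_t$ satisfies the corresponding rule in $\widehat C$, and $\hat x_{t+1}=\mathsf N\hat x_t$.

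Suppose that $\hat x_0$ is not a common fixed point. Then no $\hat x_t$ with $t\le0$ is one. Step 2 gives arbitrarily long consistent paths, and König's lemma gives an infinite one. This is impossible if $j\in K_1$. It is also impossible, for every $j$, under (C3). Indeed, in that case $\|x_{n+1}-x_n\|\to0$, so $\hat x_{-1}=\hat x_0$ and their common color would be a loop edge.

In either situation, $\hat y(o,0)=\mathsf N\hat x_0=\hat x_0$ is a common fixed point. The only anchor is $o$, so (P) holds and $x_n\to q$.

*Step 4. A closed run gives a counterexample.* Let $j\in K_2$, and let $e_1,\dots,e_p$ be a closed run. Put

$$X=\mathbb Z_p\times\mathbb Z_\ell,\qquad Y=\mathbb Z_p\times\{0,\dots,\kappa\},\qquad s_1(t,c)=(t,c+1).$$

The sets $s_1^{d(\kappa+1)}Y$, $0\le d\le\Lambda$, are disjoint. We may therefore define $s_2:X\to X$ so that it is the identity on $Y$ and the words (2.10) act as any prescribed maps $Y\to Y$.

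Identify $t$ with $(t,0)$, and prescribe $\mathsf Nt=t+1$, $\mathsf Bt=t-1$, and $\mathsf Kt=(t,e_t)$. For each entry of stack $h$ that is popped during the run, let $b_0<\dots<b_d$ be its times on top, and put

$$\mathsf P_hb_l=b_{\min\{l,\,d-l\}}.$$

Put $\mathsf P_ht=t$ at all other times. Define $\mathsf U_h$ by the equations in (R2), and let it be the identity at pushes onto stack $h$.

Since $\mathsf P_hb_d=b_0$ and every pop is matched, (R2) holds and $\mathsf U_hb_l=b_{l-1}$ for $l\ge1$. At $b_l$, the three alternatives of (R3) hold for $l\le d/2$, $l=(d+1)/2$, and $l\ge d/2+1$, respectively. Condition (R1) is clear. Thus every $t\in\mathbb Z_p$ satisfies a rule.

On $\mathbb Z_p$, the maps $\mathsf N,\mathsf B,\mathsf K$ are injective, $\mathsf P_h$ is at most two-to-one, and $\mathsf U_h$ is at most four-to-one. Hence the left side $w_l$ of every equation maps $\mathbb Z_p$ into $Y$ with fibres of size at most $8$. Number the points of each fibre, and prescribe $\mathsf Z_{r,l,k}(w_lt)=t+1$ when $t$ has number $k$. Choose all remaining values arbitrarily.

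At step $n$, let $t=n\bmod p$. Give weight $1$ to the expression (2.11) determined by a fixed rule satisfied by $t$ and by the numbers of $t$ in the fibres. These weights are periodic.

Mark the input by $t$ and propagate marks through the scheme, giving each averaging node the mark of a successor with positive coefficient. In the chosen expression, every mean is a mean of equal points, and the output has mark $t+1$. We obtain a marking in which no flow passes through averaging arcs with different marks at their ends.

Finally, take the family (2.6) on the Euclidean space $\ell^2(X)$, and put

$$u=\sum_{t\in\mathbb Z_p}\big(\delta_{(t,0)}-\delta_{(t,1)}\big).$$

Every fixed point of $S_1$ is constant in the second coordinate. Hence $u\perp\Omega$ and $Qu=0$. Since $u(c_n(o))=1$ for all $n$, (2.9) holds for every $\{\alpha_n\}$ satisfying (C1), and $x_n$ does not converge to $q$. Together with Step 3, this proves (ii) for $j\in K_2$. □
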